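\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Lhat}{\widehat{\mathcal{L}}}
\newcommand{\Bs}{\mathcal{B}}

\title{A short proof of the error estimate for the hybrid FEM-PINN method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we give a short proof of the error estimate of Feng, Shangguan, Tang and Wan for the heat equation, discretized by finite elements in time and two-layer neural networks in space. We carry out the energy argument at each sample point, and only afterwards pass from the sample to the integral. The quantity to be sampled then involves a single time level, so one classical inequality for half-spaces controls both the approximation error and the statistical error. No semidiscrete solution, continuous loss or Rademacher estimate of the loss is needed, and the resulting statistical term does not grow with the number of time steps. The printed statement of the estimate omits three kinds of assumptions on which its original proof relies. We formulate them, prove the full estimate under them, and show by examples that none can be deleted.
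\end{abstract}

\section{Introduction}
Physics-informed neural networks (PINNs) \cite{raissi} solve a partial differential equation by minimizing its residual at sample points. For evolution equations, Feng, Shangguan, Tang and Wan \cite{feng} expand the solution in a finite element basis in time and use networks only for the spatial coefficients. Their main theorem \cite[Theorem 3.1]{feng} concerns the heat equation in $d$ dimensions, with $N$ linear elements, $\tanh$ networks of width $M$, and $P$ uniform samples. It asserts that, with probability at least $1-\delta$, the minimizer $\theta_P^*$ of the empirical loss satisfies
\begin{equation}\label{eq:source}
\|u-u_{\theta_P^*}\|\le C\Bigg(N^{-1}+Nd^{\frac12}M^{-\frac12}+\sqrt{N^2dM^{-1}+N^2d\sqrt{\frac{\ln d}{P}}+\sqrt{\frac{\ln(2/\delta)}{P}}}\,\Bigg),
\end{equation}
with $C$ independent of $N,M,P,d$. Throughout, $\|\cdot\|$ is the norm of $L^2(0,T;L^2(\Omega))$.

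\subsection{Related work}
\paragraph{Hybrid methods:}
In \cite{gu}, Gu and Ng combine orthogonal polynomials in time with networks in space and prove convergence for Barron-type solutions. The only argument for \eqref{eq:source} that we know is \cite[Appendix A]{feng}. It passes through a semidiscrete Galerkin solution and the minimizer of the continuous loss, with an energy argument for each. It then bounds the Rademacher complexity of the loss through several auxiliary classes, and it quotes four lemmas and the contraction principle along the way. Two of its steps would need repair: the semidiscrete system imposes $N+1$ equations on $N$ unknown functions, and the mass matrix, whose eigenvalues are of order $1/N$, is bounded below independently of $N$. Our proof does not rely on these steps or on those lemmas.

\paragraph{Error analysis of PINNs:}
The usual approach bounds the error by the continuous loss and then compares this loss with its quadrature; see \cite{mishra,zeinhofer}. We interchange the two operations. The energy identity itself is classical \cite{thomee}, and in \cite{munoz} it is used for residual minimization with arbitrary trial sequences.

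\paragraph{Barron-type approximation:}
Sampling an integral representation gives the rate $M^{-1/2}$ in $L^2$ \cite{barron93} and in Sobolev norms \cite{siegel}. The idea of obtaining uniform approximation from the Vapnik--Chervonenkis (VC) theory of half-spaces is Barron's \cite{barron92}; see also \cite{yukich,caragea}. Our Lemma \ref{lem:approx} follows this idea. Its integral representation is an elementary dyadic version of the Calder\'on-type formulas used for networks in \cite{candes}.

\subsection{Our contribution}
This paper makes two contributions.
\begin{itemize}
\item We prove \eqref{eq:source} from one pointwise energy inequality and one sampling lemma, which is used twice. Apart from elementary analysis, the only outside input is the VC inequality for intersections of three half-spaces. The proof gives a stronger bound, whose statistical term is $((d+\ln(2/\delta))/P)^{1/4}$.
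\item We make the hypotheses precise. Read literally, \cite[Theorem 3.1]{feng} is false: its proof uses Barron regularity, a bound on the parameters and a pointwise bound involving the data, and the statement lists none of them. We state an assumption of each kind and give a counterexample to \eqref{eq:source} in the absence of each.
\end{itemize}
Section \ref{sec:prelim} describes the method and the standard facts we use. Section \ref{sec:error} contains two lemmas and the theorem, and Section \ref{sec:conclusion} concludes. Appendix \ref{app:proof} proves the theorem. The counterexamples in Appendix \ref{app:examples} play no role in the proof.

\section{Preliminaries}\label{sec:prelim}

\subsection{The hybrid FEM-PINN method}
Let $\Omega\subset[-R,R]^d$ be a Lipschitz domain, where $R\ge1$, and consider
\begin{equation}\label{eq:heat}
\partial_tu-\Delta u=f\ \text{ in }\Omega\times(0,T],\qquad u=0\ \text{ on }\partial\Omega\times(0,T],\qquad u(\cdot,0)=u_0 .
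\end{equation}
Let $\sigma=\tanh$, and let $\mathcal F_\sigma(M)$ consist of the networks $\omega(x)=\sum_{m=1}^Mc_m\sigma(w_m\cdot x+b_m)$. The index $k$ always runs over $1,\dots,d$ and the index $l$ over $0,1,2$, and $\partial_k^l=(\partial/\partial x_k)^l$. We measure the parameters of a network by
\[
\|\omega\|_*=\max_{k,l}\sum_m|c_m|\,|w_{mk}|^l .
\]
As in \cite{feng}, $\nu$ is a smooth function on $\overline\Omega$ that vanishes on $\partial\Omega$, normalized so that $|\partial_k^l\nu|\le1$. By the product rule,
\begin{equation}\label{eq:leibniz}
\Delta(\nu g)=\sum_{k,l}\binom2l\partial_k^{2-l}\nu\;\partial_k^lg,\qquad|\Delta(\nu g)|\le4d\max_{k,l}|\partial_k^lg| .
\end{equation}
Let $\tau=T/N$ and $t_j=j\tau$, let $\phi_0,\dots,\phi_N$ be the hat functions of this mesh, and let $(\cdot,\cdot)$ be the inner product of $L^2(0,T)$. A parameter $\theta$ specifies networks $\omega_1,\dots,\omega_N\in\mathcal F_\sigma(M)$, and we put $\|\theta\|_*=\max_j\|\omega_j\|_*$. The trial function and its residuals are
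\[
u_\theta=u_0\phi_0+\nu\sum_{j=1}^N\omega_j\phi_j,\qquad
r_i(x;\theta)=\big((\partial_tu_\theta-\Delta u_\theta-f)(x,\cdot),\phi_i\big),\quad 0\le i\le N .
\]
For independent uniform samples $S=\{x_p\}_{p=1}^P$ in $\Omega$, the empirical loss is
\[
\Lhat(\theta)=\Big\langle\sum_{i=0}^Nr_i(\cdot\,;\theta)^2\Big\rangle_S,\qquad\text{where}\quad\langle v\rangle_S=\frac{|\Omega|}{P}\sum_{p=1}^Pv(x_p).
\]

\subsection{Linear finite elements in time}
We use the two inequalities
\begin{align}
\frac\tau6\sum_{i=0}^Nv(t_i)^2&\le\int_0^Tv^2\dd t,\qquad v\in\operatorname{span}\{\phi_0,\dots,\phi_N\},\label{eq:mass}\\
\frac1\tau\sum_{i=0}^N(v,\phi_i)^2&\le\int_0^Tv^2\dd t,\qquad v\in L^2(0,T).\label{eq:bessel}
\end{align}
For the first, a cell with end values $a,b$ contributes $\frac\tau3(a^2+ab+b^2)\ge\frac\tau6(a^2+b^2)$ to the integral. For the second, sum the Cauchy--Schwarz inequalities $(v,\phi_i)^2\le\tau(v^2,\phi_i)$.

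Let $\Pi$ be nodal interpolation in time. Since $(\Pi v)'$ is the cellwise mean of $v'$, we have, in the norm of $L^2(0,T)$,
\begin{equation}\label{eq:interp}
\tau^{-1}\|v-\Pi v\|_{L^2}\le\|(v-\Pi v)'\|_{L^2}\le\min\{\|v'\|_{L^2},\ \tau\|v''\|_{L^2}\}.
\end{equation}

\subsection{The Vapnik--Chervonenkis inequality}
A half-space in $\R^D$ is a set $\{y:v\cdot y+\beta>0\}$, where $v=0$ is allowed. The class $\mathcal C$ of intersections of three half-spaces has VC dimension at most $20(D+1)$ \cite[Lemma 3.2.3]{blumer}. The VC inequality \cite{vc}, in its form without a logarithm (see \cite{talagrand} or \cite[Chapter 4]{anthony}), therefore gives an absolute constant $C_0$ with the following property. If $\pi_n$ is the empirical measure of $n$ independent samples from a probability measure $\pi$ on $\R^D$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:vc}
\sup_{H\in\mathcal C}|\pi_n(H)-\pi(H)|\le C_0\sqrt{\frac{D+\ln(2/\delta)}{n}} .
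\end{equation}

\section{Error analysis}\label{sec:error}
We use one comparison parameter $\theta^c$, chosen so that $u_{\theta^c}$ approximates $u$ at the nodes, and split
\begin{equation}\label{eq:split}
\|u-u_{\theta_P^*}\|\le\underbrace{\|u-u_{\theta^c}\|}_{\text{approximation error}}+\underbrace{\|u_{\theta_P^*}-u_{\theta^c}\|}_{\text{estimation error}} .
\end{equation}
At each time, the difference in the second term is $\nu$ times a single network whose norm $\|\cdot\|_*$ is bounded independently of $N$. This is why the next lemma suffices for the statistical part.

\subsection{Uniform sampling of ridge functions}
By a \emph{ridge factor} on $\R^D$ we mean the constant $1$ or a function $z\mapsto\sigma^{(l)}(v\cdot z+\beta)$ with $l\in\{0,1,2\}$, $v\in\R^D$ and $\beta\in\R$.

\begin{lemma}\label{lem:sampling}
Let $Z$ be a random vector in $\R^D$, let $\E_n$ denote the average over $n$ independent copies of $Z$, and let $a_1,\dots,a_J:\R^D\to[-1,1]$ be measurable. With probability at least $1-\delta$,
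\[
\big|(\E_n-\E)[a_j\psi\tilde\psi]\big|\le C_1\sqrt{\frac{D+J+\ln(2/\delta)}{n}}
\]
for all $j$ and all ridge factors $\psi,\tilde\psi$. The constant $C_1$ is absolute.
\end{lemma}

\begin{proof}
Put $y=(z,a_1(z),\dots,a_J(z))\in\R^{D+J}$. The identities
\[
a_j=\int_0^1\big(\mathbf 1_{\{a_j>s\}}-\mathbf 1_{\{-a_j>s\}}\big)\dd s,\qquad
\sigma^{(l)}(r)=\sigma^{(l)}(-\infty)+\int_\R\mathbf 1_{\{r>s\}}\,\sigma^{(l+1)}(s)\dd s
\]
express each of $a_j,\psi,\tilde\psi$ as an integral of indicators of half-spaces in $y$. The integrating measure has total variation at most an absolute constant $V$, since $\sigma',\sigma'',\sigma'''\in L^1(\R)$. Hence $a_j\psi\tilde\psi$ is an integral of indicators of sets in $\mathcal C$ against a measure of total variation at most $V^3$. Apply Fubini's theorem and \eqref{eq:vc} in $\R^{D+J}$.
\end{proof}

\subsection{Barron-type functions and uniform approximation}
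The Barron space $\Bs^s$ consists of the real functions $g(x)=\int_{\R^d}\hat g(\xi)e^{\mathrm i\xi\cdot x}\dd\xi$ for which
\[
\|g\|_{\Bs^s}=\int_{\R^d}(1+|\xi|_1)^s|\hat g(\xi)|\dd\xi<\infty .
\]
We need approximants whose parameters stay bounded as $M\to\infty$. The result of \cite{siegel} quoted in \cite{feng} does not state such a bound, so we give a direct construction.

\begin{lemma}\label{lem:approx}
There is an absolute constant $C_2$ such that, for every $g\in\Bs^3$ and $M\ge1$, some $\omega\in\mathcal F_\sigma(M)$ satisfies
\[
\|\omega\|_*\le C_2R\|g\|_{\Bs^3},\qquad\max_{k,l}\,\sup_\Omega|\partial_k^l(\omega-g)|\le C_2R\|g\|_{\Bs^3}\sqrt{d/M}.
\]
\end{lemma}

\begin{proof}
All constants $C$ in this proof are absolute. Fix $\chi\in C_c^\infty(\R)$ equal to $1$ on $[-1,1]$. For $A\ge1$ let $h(r)=\chi(r/A)e^{\mathrm ir}$. The first five derivatives of $h$ have $L^1$ norm at most $CA$. The kernel $K_n(r)=2^{n-1}\sigma'(2^nr)$ is an even probability density with variance less than $4^{-n}$, so Young's inequality and Taylor's formula give
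\begin{equation}\label{eq:kernel}
\|v-K_n*v\|_{L^1}\le\min\{2\|v\|_{L^1},\ 4^{-n}\|v''\|_{L^1}\}.
\end{equation}
Define $h_0=h'$ and $h_{n+1}=h_n-K_n*h_n$. Using the second bound of \eqref{eq:kernel} in the last two steps of this recursion and the first bound in the others, we get $\|h_n\|_{L^1}\le CA\,8^{-n}$. Thus $h'=\sum_{n\ge0}K_n*h_n$ in $L^1$. Since $\int h_n=0$, integration from $-\infty$ to $r$ yields
\[
h(r)=\frac12\sum_{n\ge0}\int_\R\sigma\big(2^n(r-s)\big)h_n(s)\dd s,\qquad\sum_{n\ge0}4^n\|h_n\|_{L^1}\le CA .
\]
With $A=R(1+|\xi|_1)$ we have $e^{\mathrm i\xi\cdot x}=h(\xi\cdot x)$ on $\Omega$. Insert this into the Fourier integral of $g$, put $(w,b)=(2^n\xi,-2^ns)$ and take real parts. We obtain a signed measure $\mu$ with
\[
g(x)=\int\sigma(w\cdot x+b)\dd\mu(w,b)\quad\text{on }\Omega,\qquad W:=\int(1+|w|_1)^2\dd|\mu|\le CR\|g\|_{\Bs^3}.
\]

We may assume $W>0$. Draw $(w,b)$ from the law $W^{-1}(1+|w|_1)^2|\mu|$, and let $c=\pm W(1+|w|_1)^{-2}$ carry the sign of $\mu$. Then $|cw_k^l|\le W$ and $\partial_k^lg(x)=\E[cw_k^l\sigma^{(l)}(w\cdot x+b)]$ on $\Omega$. Let $\omega$ be the average of $M$ independent copies of $c\,\sigma(w\cdot x+b)$, so that $\|\omega\|_*\le W$. For each $x$, the function $\sigma^{(l)}(w\cdot x+b)$ is a ridge factor in $Z=(w,b,c)$. Lemma \ref{lem:sampling}, with the $2d+1$ functions $cw_k^l/W$ and $\delta=1/2$, shows that some realization of $\omega$ satisfies the second bound.
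\end{proof}

\subsection{Error estimate for the heat equation}
We make the following assumptions, with positive constants $B,Q,F$.
\begin{itemize}
\item[(A1)] For each $t\in[0,T]$ we have $u(\cdot,t)=\nu g_t$ on $\Omega$, with $\|g_t\|_{\Bs^3}\le B$.
\item[(A2)] The loss is minimized over a set $\Theta$ with $\theta^c\in\Theta\subset\{\theta:\|\theta\|_*\le Q\}$. Here $\theta^c$ consists of the networks $\omega_j^c$ that Lemma \ref{lem:approx} gives for $g_{t_j}$, $1\le j\le N$.
\item[(A3)] For almost every $x\in\Omega$ we have $\|f(x,\cdot)\|_{L^2(0,T)}\le F$.
\end{itemize}
In particular, the whole ball $\{\|\theta\|_*\le Q\}$ satisfies (A2) for all $N$ and $M$ as soon as $Q\ge C_2RB$.

Each assumption has a counterpart in \cite[Appendix A]{feng}. There the nodal values of the semidiscrete solution, divided by $\nu$, are taken to be bounded in $\Bs^3$; (A1) asks this of the exact solution. The parameter set there contains a comparison parameter, and the networks and their derivatives have path norms
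\begin{equation}\label{eq:path}
\sum_m|c_m|\,|w_{mk}|^l\,(1+|w_m|_1+|b_m|)\le Q .
\end{equation}
This is more restrictive than the bound in (A2). Finally, $\sum_ir_i(x;\theta)^2$ is bounded there for all $x$ and $\theta$ by a constant that is treated as independent of $N$. On a ball of parameters such a bound must grow with $N$, and we replace it by (A3), which concerns only the data.

\begin{theorem}\label{thm:main}
Let $f\in L^2(0,T;L^2(\Omega))$ and $u_0\in H_0^1(\Omega)\cap H^2(\Omega)$, and let
\[
u\in H^2(0,T;L^2(\Omega))\cap H^1(0,T;H_0^1(\Omega)\cap H^2(\Omega))
\]
solve \eqref{eq:heat}. Assume {\rm(A1)--(A3)}. For all $N,M,P\ge1$ and $0<\delta<1$, with probability at least $1-\delta$, every minimizer $\theta_P^*$ of $\Lhat$ over $\Theta$ satisfies
\begin{equation}\label{eq:main}
\|u-u_{\theta_P^*}\|\le C\bigg(N^{-1}+Nd^{\frac12}M^{-\frac12}+\Big(\frac{d+\ln(2/\delta)}{P}\Big)^{\frac14}\bigg),
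\end{equation}
and hence also \eqref{eq:source}. The constant $C$ depends only on $T$ and on upper bounds for $|\Omega|$, $R$, $B$, $Q$, $F$, $\|\partial_{tt}u\|$ and $\|\partial_t\Delta u\|$. It is independent of $N,M,P,d$ and $\delta$.
\end{theorem}

\begin{proof}
See Appendix \ref{app:proof}.
\end{proof}

With $Q=C_2RB$, the constant is determined by $\Omega,T,u,\nu$, as asserted in \cite{feng}. We record three variants.

\begin{remark}
If $\theta\in\Theta$ only satisfies $\Lhat(\theta)\le\inf_\Theta\Lhat+\gamma$, then $4\Lhat(\theta^c)$ in \eqref{eq:minimal} becomes $4\Lhat(\theta^c)+2\gamma$, and \eqref{eq:main} holds for $\theta$ with the extra term $C\sqrt{N\gamma}$. So the infimum need not be attained.
\end{remark}

\begin{remark}\label{rem:noA3}
Without (A3), the bound \eqref{eq:main} holds with its last term multiplied by $N$. To see this, replace $G$ in Appendix \ref{app:proof} by
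\[
\tilde G=\tau^{-1}\sum_i\big((\partial_t-\Delta)(\Pi u-u),\phi_i\big)^2\le G .
\]
Then \eqref{eq:residual} still holds. Moving $\partial_t$ onto $\phi_i$ bounds each inner product by $4B+8dB\tau$, so one can take $\Gamma\le Cd^2N^2$. For $d\ge2$ this gives \eqref{eq:source} with a constant that also depends on $\delta$. In these dimensions, (A3) therefore matters only for uniformity as $\delta\to0$.
\end{remark}

\begin{remark}
If $\sup_t\|g_t\|_{\Bs^4}<\infty$, then $\theta^c$ can be chosen to satisfy even \eqref{eq:path} with $Q$ independent of $N$ and $M$. Indeed, in the weighted norm $\int(A+|s|)|v(s)|\dd s$, the bounds \eqref{eq:kernel} hold with the constants $3$ and $C4^{-n}$. Using the second in the last three steps bounds the weighted norm of $h_n$ by $CA^2(3/64)^n$. The weight $\kappa=(1+|w|_1)^2(1+|w|_1+|b|)$ is at most $8^n(1+|\xi|_1)^2(A+|s|)$, so $\int\kappa\dd|\mu|\le CR^2\|g\|_{\Bs^4}$. One then samples with $\kappa$ in place of $(1+|w|_1)^2$.
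\end{remark}

\section{Conclusion}\label{sec:conclusion}
We have derived the error estimate of the hybrid FEM-PINN method by testing the equation at the sample points. This removes the time derivative, and with it the dependence on $N$, before the sample average is compared with the integral. Some questions remain open here. We have not tried to optimize the terms $N^{-1}$ and $Nd^{1/2}M^{-1/2}$. Our example for (A3) uses a two-point parameter set, and we have not decided whether (A3) is needed when $\Theta$ is the whole ball. Collocation in time and nonlinear equations are not treated.

\appendix
\section{Proof of Theorem \ref{thm:main}}\label{app:proof}
The symbol $\lesssim$ hides constants of the kind allowed in the theorem. Pointwise statements hold for $x$ outside a fixed null set, which the samples almost surely avoid.

\paragraph{Approximation error:}
Let $\eta=C_2RB\sqrt{d/M}$. By Lemma \ref{lem:approx} and \eqref{eq:leibniz}, the function
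\[
u_{\theta^c}-\Pi u=\sum_{j=1}^N\nu\,(\omega_j^c-g_{t_j})\,\phi_j
\]
is bounded by $\eta$, its time derivative by $2\eta/\tau$, and its Laplacian by $4d\eta$. Hence \eqref{eq:interp} and \eqref{eq:bessel} give
\begin{gather}
\|u-u_{\theta^c}\|\lesssim N^{-2}+\eta,\label{eq:apperr}\\
\frac1\tau\sum_ir_i(x;\theta^c)^2\lesssim G(x)+d^2N^2\eta^2,\qquad G(x):=\int_0^T\big|(\partial_t-\Delta)(\Pi u-u)\big|^2\dd t.\label{eq:residual}
\end{gather}
By (A1) and \eqref{eq:leibniz} we have $|\Delta u|\le4dB$, so $\|\partial_tu(x,\cdot)\|_{L^2(0,T)}\le F+4dB\sqrt T$ by the equation and (A3). Since $\Delta\Pi u=\Pi\Delta u$, it follows from \eqref{eq:interp} that
\begin{equation}\label{eq:G}
\int_\Omega G\dd x\le\tau^2\big(\|\partial_{tt}u\|+\|\partial_t\Delta u\|\big)^2\lesssim N^{-2},\qquad G\le\Gamma:=(F+12dB\sqrt T)^2\lesssim d^2 .
\end{equation}

\paragraph{Energy inequality at the samples:}
Put $\lambda=d/(8R^2)$ and $q(v)=-v\Delta v-\lambda v^2$. For $v\in H_0^1(\Omega)\cap H^2(\Omega)$, the inequalities $\int_\Omega v^2\le4R^2\int_\Omega(\partial_kv)^2$ add up to $2\lambda\int_\Omega v^2\le\int_\Omega|\nabla v|^2$. Therefore
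\begin{equation}\label{eq:coercive}
\lambda\int_\Omega v^2\dd x\le\int_\Omega q(v)\dd x .
\end{equation}
Let $e=u_{\theta_P^*}-u_{\theta^c}=\sum_ie_i(x)\phi_i(t)$ and $\rho_i=r_i(\cdot\,;\theta_P^*)-r_i(\cdot\,;\theta^c)=(\partial_te-\Delta e,\phi_i)$. By minimality,
\begin{equation}\label{eq:minimal}
\Big\langle\sum_i\rho_i^2\Big\rangle_S\le2\Lhat(\theta_P^*)+2\Lhat(\theta^c)\le4\Lhat(\theta^c).
\end{equation}
Fix $x$. Since $e(x,0)=0$, we have $(\partial_te,e)=\frac12e(x,T)^2\ge0$. By Young's inequality and \eqref{eq:mass},
\[
-(\Delta e,e)\le\sum_i\rho_ie_i\le\frac{3}{2\lambda\tau}\sum_i\rho_i^2+\frac{\lambda\tau}{6}\sum_ie_i^2\le\frac{3}{2\lambda\tau}\sum_i\rho_i^2+\lambda(e,e).
\]
Averaging over the samples and using \eqref{eq:minimal}, we obtain
\begin{equation}\label{eq:energy}
\int_0^T\langle q(e)\rangle_S\dd t\le\frac{6}{\lambda\tau}\Lhat(\theta^c).
\end{equation}

\paragraph{Statistical error:}
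Apply Lemma \ref{lem:sampling} to $S$, with the $2d+2$ functions $\nu\,\partial_k^l\nu$ and $G/\Gamma$. With probability at least $1-\delta$, every product $v$ of one of these functions with two ridge factors satisfies
\[
\Big|\langle v\rangle_S-\int_\Omega v\dd x\Big|\le\varepsilon:=C_1|\Omega|\sqrt{\frac{3d+2+\ln(2/\delta)}{P}} .
\]
We work on this event. Taking $v=G/\Gamma$, we find from \eqref{eq:residual} and \eqref{eq:G} that
\begin{equation}\label{eq:losscomp}
\tau^{-1}\Lhat(\theta^c)\lesssim N^{-2}+d^2\varepsilon+d^2N^2\eta^2 .
\end{equation}
The hat functions are nonnegative and sum to one. So for each $t$, (A2) gives $e(\cdot,t)=\nu\omega$ for a network $\omega$ with $\|\omega\|_*\le2Q$. By \eqref{eq:leibniz},
\[
q(\nu\omega)=-\sum_{k,l}\binom2l\big(\nu\,\partial_k^{2-l}\nu\big)\,\omega\,\partial_k^l\omega-\lambda\nu^2\omega^2 .
\]
When $\omega$ is expanded into its neurons, this becomes a linear combination of the products $v$ above. The absolute values of the coefficients sum to at most $(4d+\lambda)(2Q)^2\le17dQ^2$. Hence
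\begin{equation}\label{eq:transfer}
\int_\Omega q(e)\dd x\le\langle q(e)\rangle_S+17dQ^2\varepsilon\qquad\text{for all }t\in[0,T].
\end{equation}

\paragraph{Total error:}
Combining \eqref{eq:coercive}, \eqref{eq:transfer}, \eqref{eq:energy} and \eqref{eq:losscomp}, and using $\lambda^{-1}\lesssim d^{-1}$, we get
\[
\|e\|^2\le\frac{6}{\lambda^2\tau}\Lhat(\theta^c)+\frac{17dQ^2T}{\lambda}\,\varepsilon\lesssim N^{-2}+N^2\eta^2+\varepsilon .
\]
Together with \eqref{eq:split} and \eqref{eq:apperr}, this proves \eqref{eq:main}. Finally, $d\le d^2\ln d$ for $d\ge2$, while $d\le2\ln(2/\delta)$ for $d=1$. In both cases
\[
\sqrt{\frac{d+\ln(2/\delta)}{P}}\le N^2d\sqrt{\frac{\ln d}{P}}+\sqrt{\frac{3\ln(2/\delta)}{P}},
\]
so \eqref{eq:source} follows. \qed

\section{Counterexamples without the assumptions}\label{app:examples}
Let $d=13$ and $T=1$, let $\Omega$ be the unit ball, and let $\nu=(1-|x|^2)/2$. Each solution below has $u_0=0$, a bounded quotient $u/\nu$, and the Sobolev regularity required in Theorem \ref{thm:main}. The source term is defined by $f=\partial_tu-\Delta u$.

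\paragraph{Without Barron regularity:}
Let $U=\{|x|<1/2\}$, and let $E_n(g)$ be the distance in $L^2(U)$ from $g$ to the sums of $n$ arbitrary ridge functions. By \cite{gordon}, the supremum of $E_n$ over the unit ball of $W^{2,\infty}(U)$ is of exact order $n^{-2/(d-1)}=n^{-1/6}$. It follows that $\sup_nn^{1/4}E_n(g)=\infty$ for some $g\in W^{2,\infty}(U)$. Otherwise, by Baire's theorem, this supremum would be bounded on some ball, and $E_{2n}(g-\tilde g)\le E_n(g)+E_n(\tilde g)$ would give the rate $n^{-1/4}$ uniformly on the unit ball.

Extend this $g$ to $W^{2,\infty}(\Omega)$ and let $u=t\nu g$; then $f$ is bounded. Suppose that \eqref{eq:source} holds with $M=N^4$, $P=N^8$ and $\delta=1/2$. Then $\|u(\cdot,t)-u_\theta(\cdot,t)\|_{L^2(\Omega)}=O(1/N)$ for some $\theta$ and some $t\in[1/2,1]$. Since $u_\theta(\cdot,t)/\nu$ has at most $2M$ neurons and $\nu\ge3/8$ on $U$, we get $E_{2N^4}(g)=O(1/N)$. As $E_n$ is nonincreasing in $n$, this is a contradiction. So \eqref{eq:source} fails however the parameters are selected.

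\paragraph{Without a bound on the parameters:}
Let $u=t\nu$ and $M\ge2P+2$. The one-neuron networks $\omega_j\equiv t_j$ reproduce $u$ and have zero loss. The functions $x\mapsto\sigma(x\cdot\mathbf e+m)$, with $\mathbf e$ a unit vector and $1\le m\le2P+1$, are linearly independent because their continuations have distinct poles. So some nonzero combination $\tilde\omega$ of them satisfies the $2P$ linear conditions $\nu\tilde\omega=\Delta(\nu\tilde\omega)=0$ on $S$. Adding $s\tilde\omega$ to $\omega_1$ keeps the loss zero, and the error of these minimizers tends to infinity with $s$.

\paragraph{Without a pointwise bound on the data:}
The function $\zeta(s)=\sin(\pi s/2)-5\sin(5\pi s/2)$ has mean zero between consecutive integers, and $\zeta(j)=-4\sin(\pi j/2)$ at the integers. For $n\ge5$ put $h_n=2^{-n}$, $N_n=h_n^{-5}$ and $\chi_n(x)=\chi_0(x/h_n-8\mathbf e)$. Here $\chi_0$ is smooth, equals $1$ on the unit ball and vanishes outside the ball of radius $2$. The $\chi_n$ have disjoint supports in $U$, and $\chi_n=1$ on a ball $U_n$ of radius $h_n$. Let
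\[
u=\nu\Big(t+\sum_{n\ge5}h_n^4\,\chi_n(x)\,\zeta(N_nt)\Big).
\]
The $n$th summand is $O(h_n)$ in $\Bs^3$, uniformly in $t$, and $O(h_n^{1/2})$ in $H^2(0,1;L^2)\cap H^1(0,1;H^2)$. So $u$ has the required regularity and satisfies (A1).

Take $h=h_n$ with $n$ large, $N=N_n$, $M=N^4$, $P=N^6$ and $\Theta=\{0,\theta^c\}$, which satisfies (A2). Integration by parts gives $(\partial_t[\zeta(Nt)],\phi_i)=0$ for all $i$. Hence, for $x\in U_n$,
\[
r_i(x;0)=O(1/N)\quad(0\le i\le N),\qquad r_i(x;\theta^c)=-4h^4\nu\cos(\pi i/2)+O(1/N)\quad(0<i<N).
\]
Thus $N\sum_ir_i(x;0)^2=O(1)$ and $N\sum_ir_i(x;\theta^c)^2\ge ch^{-2}$ on $U_n$, with $c>0$ independent of $n$. On all of $\Omega$, \eqref{eq:bessel} bounds $N\sum_ir_i(x;0)^2$ by the integrable function $\|f(x,\cdot)\|_{L^2(0,1)}^2$.

Consider the event that the first $hP$ samples lie in $U_n$, and that the average of this function over the other samples is at most twice its mean. By Markov's inequality, its probability is at least $\frac12h^{13hP}$. On this event $N\Lhat(0)=O(1)$ and $N\Lhat(\theta^c)\ge c|\Omega|/h$, so the minimizer is $0$ and the error is $\|u\|>0$. For $\delta=\frac14h^{13hP}$, however, $\ln(2/\delta)/P\to0$ as $n\to\infty$, and the right-hand side of \eqref{eq:source} tends to zero.

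\begin{thebibliography}{99}
\bibitem{raissi} M. Raissi, P. Perdikaris and G. E. Karniadakis. Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations. \emph{J. Comput. Phys.}, 378:686--707, 2019.
\bibitem{feng} X. Feng, H. Shangguan, T. Tang and X. Wan. A hybrid FEM-PINN method for time-dependent partial differential equations. arXiv:2409.02810.
\bibitem{gu} Y. Gu and M. K. Ng. Deep adaptive basis Galerkin method for high-dimensional evolution equations with oscillatory solutions. arXiv:2112.14418.
\bibitem{mishra} S. Mishra and R. Molinaro. Estimates on the generalization error of physics informed neural networks (PINNs) for approximating PDEs. arXiv:2006.16144.
\bibitem{zeinhofer} M. Zeinhofer, R. Masri and K.-A. Mardal. A unified framework for the error analysis of physics-informed neural networks. arXiv:2311.00529.
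\bibitem{thomee} V. Thom\'ee. \emph{Galerkin Finite Element Methods for Parabolic Problems}. Second edition, Springer, 2006.
\bibitem{munoz} J. Mu\~noz-Matute and S. Rojas. Stable time-stepping via residual minimization: finite-element and neural-network approximations for transient parabolic problems. arXiv:2609.27548.
\bibitem{barron93} A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39:930--945, 1993.
\bibitem{siegel} J. W. Siegel and J. Xu. Approximation rates for neural networks with general activation functions. \emph{Neural Networks}, 128:313--321, 2020.
\bibitem{barron92} A. R. Barron. Neural net approximation. In \emph{Proc. 7th Yale Workshop on Adaptive and Learning Systems}, pages 69--72, 1992.
\bibitem{yukich} J. E. Yukich, M. B. Stinchcombe and H. White. Sup-norm approximation bounds for networks through probabilistic methods. \emph{IEEE Trans. Inform. Theory}, 41:1021--1027, 1995.
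\bibitem{caragea} A. Caragea, P. Petersen and F. Voigtlaender. Neural network approximation and estimation of classifiers with classification boundary in a Barron class. arXiv:2011.09363.
\bibitem{candes} E. J. Cand\`es. Harmonic analysis of neural networks. \emph{Appl. Comput. Harmon. Anal.}, 6:197--218, 1999.
\bibitem{blumer} A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM}, 36:929--965, 1989.
\bibitem{vc} V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.}, 16:264--280, 1971.
\bibitem{talagrand} M. Talagrand. Sharper bounds for Gaussian and empirical processes. \emph{Ann. Probab.}, 22:28--76, 1994.
\bibitem{anthony} M. Anthony and P. L. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.
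\bibitem{gordon} Y. Gordon, V. Maiorov, M. Meyer and S. Reisner. On the best approximation by ridge functions in the uniform norm. \emph{Constr. Approx.}, 18:61--85, 2002.
\end{thebibliography}

\end{document}
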